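# Maximum Classes That Cannot Be Straightened

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sweeping a hyperplane across an arrangement compresses the concept class formed by its cells, and Rubinstein & Rubinstein asked whether hyperbolic arrangements represent all maximum classes. For compression much less would do. It would suffice to embed each maximum class of VC dimension $d$ in an arrangement whose VC dimension is bounded in terms of $d$, in a space of any dimension. We show that this is impossible, in hyperbolic geometry and in every other geometry of straight hyperplanes in a convex domain. Our main result is that, for every $D$, some maximum class of VC dimension six embeds in no convex arrangement of VC dimension $D$. For hyperbolic arrangements the same holds in VC dimension two, which is optimal, and for classes that do have convex representations. Finally, hyperbolic arrangements of VC dimension two need not embed in Euclidean arrangements of bounded VC dimension. Thus Euclidean, hyperbolic, convex and piecewise-linear arrangements form a hierarchy with an unbounded gap at each step.

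## 1. Introduction

*Maximum* classes meet Sauer's Lemma with equality. They have sample compression schemes of size equal to their VC dimension $d$ (Floyd and Warmuth, 1995), even without labels (Kuzmin and Warmuth, 2007; Chalopin et al., 2022). For general classes the best known bound is $O(d^2\log^2 d)$ (Cai et al., 2026). The basic example of a maximum class is the set of cells of a simple hyperplane arrangement. There compression has a geometric explanation: sweep the arrangement, and name each cell by the hyperplanes through its last point.

Rubinstein and Rubinstein (2012) set out to make this explanation general. They observed that hyperbolic arrangements can be swept, and that they give new maximum classes because the dimension of the space may far exceed the VC dimension. They represented every maximum class by piecewise-linear (PL) hyperplanes in a ball. They then asked whether the PL hyperplanes can always be replaced by hyperbolic ones. In the Klein model a hyperbolic arrangement consists of straight hyperplanes in a round ball. Replacing the ball by any open convex set gives *convex arrangements*, which go back to Lawrence (1983). These too can be peeled (Knauer and Marc, 2023).

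Exact straightening is known to fail. Lawrence (1983) found a lopsided set that is not the orthant pattern of a convex set, although every lopsided set is the pattern of a *weakly* convex one (Bandelt et al., 2026). Chalopin et al. (2022), using an example of Hall, found a $3$-maximum class without corners, which refuted the general corner-peeling theorem of Rubinstein and Rubinstein. However, a subclass inherits compression schemes. The question that matters for the geometric approach is therefore whether a maximum class can be *embedded* in a straight arrangement at a bounded cost in VC dimension, and these examples leave it open. So does the exponential lower bound of Chase et al. (2024), which concerns embedding general classes in maximum or lopsided ones.

The closest earlier result is due to Alon, Moran and Yehudayoff (2016). They showed that $2$-maximum classes can have unbounded sign rank, which settles the question for Euclidean arrangements. Sign rank bounds only the dimension of the space. It says nothing about the VC dimension of a hyperbolic or convex arrangement, where that dimension is free.

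In this paper we settle both remaining cases. We first show that the freedom is real: hyperbolic arrangements with no three hyperplanes through a point can have arbitrarily large sign rank (Theorem 8). Next we show that $2$-maximum classes built from projective planes need hyperbolic arrangements of unbounded VC dimension (Theorem 9). These classes are represented exactly by convex arrangements, so the convex case needs a different obstruction.

Our main result (Theorem 11) supplies one. For every $D$ there is a $6$-maximum class that embeds in no convex arrangement of VC dimension $D$. In learning terms, however its concepts are given real-valued scores, the weighted averages of those scores shatter $D+1$ points. The proof uses structural Ramsey theory to make a hypothetical straightening locally uniform. It then obtains a contradiction by multiplying cross-ratios over a closed surface. We end with three open problems.

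## 2. Background

### 2.1 Concept Classes and Arrangements

A *concept* on a finite domain $X$ is a subset of $X$, identified with its $0/1$ vector. A class $C$ *shatters* $S\subseteq X$ if every pattern on $S$ occurs in $C$, and $\mathrm{VC}(C)$ is the largest size of a shattered set. Sauer's Lemma states that $|C|\le\sum_{i\le d}\binom{|X|}{i}$ when $\mathrm{VC}(C)=d$. In case of equality, $C$ is *$d$-maximum*.

Projections of maximum classes are maximum. Maximum classes are also *shortest-path closed*: two concepts at Hamming distance $t$ are joined by $t$ single-coordinate changes within the class (Bandelt et al., 2006; Kuzmin and Warmuth, 2007).

**Definition 1.** A *convex arrangement* on $X$ consists of a nonempty open convex set $K$ in a finite-dimensional real space, together with affine functions $f_a$, $a\in X$, none identically zero. Its *class* consists of the concepts $\{a: f_a(x)>0\}$, for the points $x\in K$ at which no $f_a$ vanishes. The arrangement is *Euclidean* if $K$ is the whole space, and *hyperbolic* if $K$ is an ellipsoid.

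Since $K$ is open, $S$ is shattered exactly when $(f_a)_{a\in S}$ takes every strict sign pattern on $K$. General position is not assumed.

**Definition 2.** Let $\mathrm{euc}(C)$, $\mathrm{hyp}(C)$ and $\mathrm{cvx}(C)$ be the least VC dimension of a class that contains $C$ and comes from a Euclidean, hyperbolic or convex arrangement, respectively.

A large ball meets every cell of a Euclidean arrangement, so
$$\mathrm{VC}(C)\le \mathrm{cvx}(C)\le \mathrm{hyp}(C)\le \mathrm{euc}(C).$$
Allowing a larger domain changes nothing, because surplus hyperplanes can be deleted.

### 2.2 Sign Patterns

**Theorem 3 (Warren, 1968).** If $m\ge v$, then $m$ real polynomials of degree at most $\delta$ in $v$ variables take at most $(4e\delta m/v)^v$ strict sign patterns.

**Theorem 4 (Alon et al., 2005).** Finite multisets $U,V$ in $\mathbb R^N$ have subsets $U',V'$, each of relative size at least $2^{-N-1}$, such that either $\langle u,v\rangle\ge0$ throughout $U'\times V'$ or $\langle u,v\rangle<0$ throughout $U'\times V'$.

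### 2.3 Structural Ramsey Theory

Consider finite structures with relations and partial functions, where each function sends tuples to sets of a fixed size. A *substructure* is induced on a subset that is *closed* under the functions. The *free amalgam* of two structures over a common substructure is their union, with no further identifications, relations or function values. A *free amalgamation class* is a class closed under isomorphism, substructures, disjoint unions and free amalgams.

**Theorem 5 (Evans, Hubička and Nešetřil, 2021, Theorem 1.3).** Let $A$ and $B$ be members of a free amalgamation class, each with an arbitrary linear order, and let $r\ge1$. The class has a linearly ordered member $H$ with the following property. For every $r$-coloring of the ordered substructures of $H$ isomorphic to $A$, there is an ordered substructure isomorphic to $B$ in which all copies of $A$ have the same color.

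## 3. Preliminaries

### 3.1 Linear Certificates

**Lemma 6.** Consider a convex arrangement and a nonempty set $S\subseteq X$.

1. If $S$ is shattered, then the $f_a$, $a\in S$, have a common zero in $K$.
2. If $S$ is not shattered, then $\sum_{a\in S}\lambda_af_a\ge0$ on $K$ for some nonzero $\lambda\in\mathbb R^S$.

*Proof.* The image of $K$ in $\mathbb R^S$ is convex. If it misses the origin, it lies in a closed half-space through the origin and so misses an open orthant. If it misses an open orthant, a hyperplane through the origin separates the two. ∎

### 3.2 Constructing Maximum Classes

An *online learner* reads a $0/1$ sequence from left to right and predicts each entry deterministically from the earlier ones. The next lemma recasts the lifting construction of Rubinstein and Rubinstein (2012) in these terms.

**Lemma 7.** Suppose that a learner makes the same next prediction after any two equally long sequences that differ in exactly one place and cause the same number $i\le d$ of mistakes. Then for $n\ge d$, the sequences of length $n$ causing at most $d$ mistakes form a $d$-maximum class.

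*Proof.* Let $M_t^i$ be the set of sequences of length $t$ causing at most $i$ mistakes, with $M_t^{-1}=\emptyset$. A sequence is determined by the positions of its mistakes, and these are arbitrary. Hence $|M_t^i|=\sum_{l\le i}\binom tl$. We show by induction on $t$ that $\mathrm{VC}(M_t^i)\le i$ for all $i\le d$.

The projection of $M_{t+1}^i$ on $[t]$ is $M_t^i$, so only sets $S\cup\{t+1\}$ with $S\subseteq[t]$ and $|S|=i$ need attention. Some pattern $\pi$ on $S$ is missing from $M_t^{i-1}$. Every member of $M_t^i$ with pattern $\pi$ therefore causes exactly $i$ mistakes. Since $M_t^i$ is maximum, these members are connected to one another by single changes that preserve $\pi$. They all receive the same prediction, and only the predicted label extends them within $M_{t+1}^i$. Thus $S\cup\{t+1\}$ is not shattered. ∎

## 4. Euclidean Arrangements

Classes of VC dimension one have bounded sign rank (Alon, Moran and Yehudayoff, 2016), so the dimension in the following separation is optimal. The proof puts arbitrary signs on the incidences of a rich configuration, a counting device also used by Hatami et al. (2022). Our incidences occur at ideal points of hyperbolic space.

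**Theorem 8.** For every $D$ there is a hyperbolic arrangement with no three hyperplanes through a point whose class $C$ satisfies $\mathrm{euc}(C)>D$. By Lemma 6, $\mathrm{hyp}(C)\le2$.

*Proof.* Put $r=D+1$, $k=16r$, $X=[k]^k$ and $n=k^k$. The grid $X$ has $n$ axis-parallel lines and $kn$ point–line incidences.

In a Euclidean arrangement, functions with linearly independent linear parts are shattered. If the VC dimension is at most $D$, the $f_a$ therefore span a space of dimension at most $r$. If we choose a cell for each line $\ell$, its signs on the points $a\in\ell$ have the form $\operatorname{sign}\langle p_\ell,q_a\rangle$ with $p_\ell,q_a\in\mathbb R^r$. By Theorem 3, at most $(64e)^{2rn}<2^{kn}$ signings of the incidences arise in this way. Fix a signing that does not, and write $\varepsilon(a,i)$ for the sign of $a$ on its line in direction $i$. It remains to realize this signing hyperbolically.

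Choose jointly algebraically independent reals $\alpha_i(t)$ and $w_{a,i}$, for $i,t\in[k]$ and $a\in X$, with $\operatorname{sign}w_{a,i}=\varepsilon(a,i)$. Write $w_a=(w_{a,i})_i$. On
$$\Omega=\{(y,\rho,s)\in\mathbb R^k\times\mathbb R\times\mathbb R:\rho>|y|^2\}$$
define the affine functions
$$N_i=\rho-2y_i+1,\qquad f_a=\sum_{i=1}^kM^i\alpha_i(a_i)N_i+\tau\langle w_a,y\rangle-s .$$
Here $M$ is large and $\tau\in(0,1]$ is small. Implied constants below depend only on $k,\alpha,w$.

Suppose that $f_a=f_b=f_c=0$ at a point of $\Omega$, with $a,b,c$ distinct. Let $N_i$ be the smallest of the $N_l$ there. Note that $N_l$ is the squared distance from $(y,\sqrt{\rho-|y|^2})$ to $(e_l,0)$. For $j\ne i$ and every $l$, the triangle inequality gives
$$N_j\ge\tfrac12,\qquad N_l\le9N_j,\qquad |y|\le4N_j .$$
Put $u_a=f_a-M^i\alpha_i(a_i)N_i$. If $j\ne i$ and $a,b$ agree in all coordinates above $j$, except possibly $i$, then
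$$u_a-u_b=M^jN_j\big(\alpha_j(a_j)-\alpha_j(b_j)+O(1/M)\big).\tag{1}$$
Thus two of $a,b,c$ that differ outside coordinate $i$ have different values of $u$, and so must also differ at $i$. It follows that $a_i,b_i,c_i$ are distinct. There are two cases.

First suppose that $a,b,c$ do not all agree outside $i$. Let $j\ne i$ be the largest coordinate at which they do not all agree. The points $(\alpha_i(z_i),u_z)$, $z\in\{a,b,c\}$, are collinear. By (1), the points $(\alpha_i(z_i),\alpha_j(z_j))$ span a triangle of area $O(1/M)$. Algebraic independence makes this area nonzero, and it has only finitely many possible values. This is a contradiction for large $M$.

Now suppose that $a,b,c$ agree outside $i$. The equation $f_a=f_b$ gives $N_i=O(\tau)(1+\sqrt{N_i})$. Hence $N_i=O(\tau)$ and $y=e_i+O(\sqrt\tau)$. The points $(\alpha_i(z_i),\langle w_z,y\rangle)$ are collinear, yet they lie within $O(\sqrt\tau)$ of the non-collinear points $(\alpha_i(z_i),w_{z,i})$. This is a contradiction for small $\tau$.

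So no three hyperplanes meet in $\Omega$. Let $\ell$ be a line in direction $i$. At $y=e_i$, $\rho=1$ we have $N_i=0$, so a suitable $s$ gives $f_a=\tau w_{a,i}$ for all $a\in\ell$. A generic nearby point of $\Omega$ has the required signs on $\ell$. For small $\gamma>0$, the ellipsoid $\{\rho>|y|^2+\gamma(\rho^2+s^2)\}\subset\Omega$ contains these $n$ points and meets every hyperplane. ∎

## 5. Hyperbolic Arrangements

Every $1$-maximum class is represented in the hyperbolic plane (Rubinstein and Rubinstein, 2012). In dimension two even embedding fails.

Number the points of a projective plane of order $q$ by $1,\dots,n$, where $n=q^2+q+1$. Let $C_q$ consist of the empty set, the singletons, and the sets
$$\{a\le b: a\text{ lies on the line }bc\}\cup\{c\},\qquad b<c .$$
This class is a variant of the interval classes of Alon, Moran and Yehudayoff (2016). It contains every line.

**Theorem 9.** The class $C_q$ is $2$-maximum and is the class of a convex arrangement. However, $\mathrm{hyp}(C_q)\to\infty$ as $q\to\infty$.

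The key use of roundness is the following lemma. Let $K$ be the open unit ball and let $f_a(x)=t_a+\langle u_a,x\rangle$ define a class of VC dimension at most $D$. Put $L=5(D+1)$. For a linear subspace $W$ with orthogonal projection $P_W$, put $R_W(x)=\sqrt{1-|P_Wx|^2}$. Call $a$ *loose* for $(x,W)$ if
$$|f_a(x)|<\operatorname{dist}(u_a,W)\,R_W(x)/L .$$

**Lemma 10.** Let $x\in K$ and $a_1,\dots,a_m\in X$, and let $W_i=\operatorname{span}\{u_{a_l}:l\ne i\}$. Then $a_i$ is loose for $(x,W_i)$ for at most $D+1$ indices $i$.

*Proof.* We may project $x$ onto the span of all the $u_{a_l}$, as this changes none of the quantities involved. Suppose that $D+2$ indices are loose. For each of them, let $z_i$ be the unit vector along the component of $u_{a_i}$ orthogonal to $W_i$. Motion along $z_i$ changes $f_{a_i}$ at rate $\operatorname{dist}(u_{a_i},W_i)$ and fixes the other $f_{a_l}$. With $\xi_i=\langle x,z_i\rangle$, we have $R_{W_i}(x)^2=1-|x|^2+\xi_i^2$.

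Let $R=R_{W_h}(x)$ be the largest of these $D+2$ radii, and put $x'=x-\xi_hz_h$. Then $|x'|^2=1-R^2$ and $|\langle x',z_i\rangle|\le2R$. Sum over the other $D+1$ loose indices, with any choice of signs:
$$\Big|x'+\frac RL\sum_i\pm z_i\Big|^2\le1-R^2+\frac45R^2+\frac1{25}R^2<1 .$$
By looseness, each corresponding $f_{a_i}$ has the chosen sign at this point. So $D+1$ points are shattered, a contradiction. ∎

*Proof of Theorem 9.* Consider the open cone in $\mathbb R^n$ defined by $z_a+z_b+z_c<0$ for non-collinear triples and $3z_a>z_b+z_c$ for collinear triples $a<b<c$. Its coordinate functions shatter no triple. Given a concept of $C_q$, put $z_a=1$ on the concept and $z_a=-4^a$ off it. This vector lies in the cone, because no concept contains a non-collinear triple, or the last two points of a collinear triple without the first. Since $|C_q|=1+n+\binom n2$, Sauer's Lemma gives the first assertion.

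Now fix $D$ and let $q$ be large. Suppose that an arrangement as in Lemma 10 realizes each line $\ell$ at a point $x_\ell$. We will approximate the incidence relation in bounded dimension.

Put $m=20(D+1)$. Choose $\ell,a_1,\dots,a_m$ independently and uniformly, and apply Lemma 10. By symmetry and averaging, there is a subspace $W$ of dimension less than $m$ such that $a$ is loose for $(x_\ell,W)$ for at most $1/20$ of all pairs $(\ell,a)$. Write $R_\ell=R_W(x_\ell)$ and $d_a=\operatorname{dist}(u_a,W)$. Let $r_a=(u_a-P_Wu_a)/d_a$, with $r_a=0$ if $d_a=0$.

Define $\delta$ by $4L^2\sqrt{2\delta}=1/20$. The matrix $\mathbb E_a\,r_ar_a^{\mathsf T}$ has trace at most $1$, so its eigenvectors with eigenvalue above $\delta$ span a subspace $W'\perp W$ of dimension at most $1/\delta$. Put $s_a=r_a-P_{W'}r_a$. The matrix $\Sigma=\mathbb E_a\,s_as_a^{\mathsf T}$ has norm at most $\delta$, and
$$\mathbb E_{a,b}\langle s_a,s_b\rangle^2=\operatorname{tr}\Sigma^2\le\delta .$$

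Let $\theta(\ell,a)=\langle s_a,x_\ell-P_Wx_\ell\rangle/R_\ell$. Since $|x_\ell-P_Wx_\ell|<R_\ell$, the mean of $\theta^2$ over all pairs is at most $\delta$. For a fixed line, bounding the operator norm by the Frobenius norm gives
$$\mathbb E_{a\in\ell}\,\theta(\ell,a)^2\le\big(\mathbb E_{a,b\in\ell}\langle s_a,s_b\rangle^2\big)^{1/2}.$$
Two random points of a random line coincide with probability $1/(q+1)$. They form any given ordered pair of distinct points with probability $1/(n(q+1)^2)\le1/n^2$. Hence the mean of $\theta^2$ over incident pairs is at most $(\delta+1/(q+1))^{1/2}\le\sqrt{2\delta}$. By Markov's inequality, $|\theta|\le1/(2L)$ holds for at least $19/20$ of all pairs, and also for at least $19/20$ of the incident pairs.

Define
$$\Phi(\ell,a)=t_a+\langle u_a,P_{W\oplus W'}x_\ell\rangle+\frac{d_aR_\ell}{2L}=f_a(x_\ell)+d_aR_\ell\Big(\frac1{2L}-\theta(\ell,a)\Big).$$
The first expression is the inner product of a vector depending on $\ell$ with a vector depending on $a$, in a dimension bounded in terms of $D$. The second shows that, when $|\theta|\le1/(2L)$, we have $\Phi>0$ on incident pairs and $\Phi\le0$ on pairs that are neither incident nor loose. So $\Phi\le0$ on at least $4/5$ of all pairs, but on at most $1/20$ of the incident pairs.

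Apply Theorem 4 to $-\Phi$, split the complement of the resulting rectangle into two rectangles, and repeat. After boundedly many rounds, $9/10$ of all pairs are covered by at most $T=T(D)$ disjoint rectangles, on each of which $\Phi>0$ throughout or $\Phi\le0$ throughout. Those with $\Phi\le0$ cover at least $7/10$ of all pairs.

The incidence matrix of the plane has singular values $q+1$ and $\sqrt q$. A rectangle $U\times V$ therefore contains at least $(q+1)|U||V|/n-n\sqrt q$ incidences. Summing over the rectangles with $\Phi\le0$ gives
$$\tfrac7{10}(q+1)n-Tn\sqrt q\le\tfrac1{20}(q+1)n,$$
which is false for large $q$. ∎

## 6. Convex Arrangements

We come to the main result.

**Theorem 11.** For every $D$ there is a finite $6$-maximum class $C$ with $\mathrm{cvx}(C)>D$.

Call $s:X\to\mathbb R$ a *score* for a concept if it is positive on the concept and negative elsewhere.

**Corollary 12.** However scores $s_c$ are chosen for the concepts of this class, the signs of their convex combinations shatter $D+1$ points.

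*Proof.* Let $K$ be the open simplex of weights $\mu$ on $C$, and let $f_a(\mu)=\sum_c\mu_cs_c(a)$. Points near the vertices realize the concepts of $C$. ∎

The class is built from the following objects. Fix $k\ge3$.

**Definition 13.** A *configuration* consists of a finite linearly ordered set of *points*, a family of $k$-sets of points called *clusters*, and finitely many *rows*. Each cluster has a *kind*, either *thin* or *thick*. Each row $j$ has a set of points $E_j$, its *support*, and a subset $P_j\subseteq E_j$. The row labels $P_j$ by $1$ and $E_j\setminus P_j$ by $0$. We require:

- **(C1)** Distinct clusters share at most one point.
- **(C2)** If a cluster $A$ has two points in $E_j$, then $A\subseteq E_j$. In that case $|A\cap P_j|\le1$ if $A$ is thin, and $|A\cap P_j|\in\{0,k-1,k\}$ if $A$ is thick.
- **(C3)** For distinct rows, $E_j\cap E_{j'}$ is a cluster or has at most one point.

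A *flag* is a pair $(j,A)$ with $A\subseteq E_j$. Its *pattern* in $\{0,1\}^k$ lists the labels that $j$ gives to $A$, in increasing order of the points. Its *type* is this pattern together with the kind of $A$.

We show that the sets $P_j$ always lie in a $6$-maximum class. We then find a configuration for which every convex arrangement realizing them shatters a cluster.

### 6.1 Embedding a Configuration in a Maximum Class

**Proposition 14.** In a configuration with at least six points, all the sets $P_j$ belong to one $6$-maximum class.

*Proof.* We define a learner that reads the points in order. Its *state* $\sigma$ is the set of labeled examples on which it has erred. Let $\sigma^+$ and $\sigma^-$ be the points of $\sigma$ labeled $1$ and $0$. Only states with $|\sigma|\le6$ matter.

A thick cluster is *active* if it contains at least four points of $\sigma^+$. By (C1), two active clusters would need seven points, so at most one is active. A row $j$ is *compatible* with $\sigma$ if
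$$\sigma^+\subseteq E_j,\qquad|\sigma^+\setminus P_j|\le3,\qquad\sigma^-\cap P_j=\emptyset .$$
If $|\sigma|=6$ and a row $j$ is compatible, the learner predicts according to $P_j$. Otherwise it uses the *default rule*: it predicts $1$ on the active cluster, if there is one, and $0$ elsewhere.

The first six mistakes are made under the default rule. So if no cluster is active then $\sigma^-=\emptyset$, while if $A$ is active then $\sigma^-\subseteq A$ and $|\sigma^+\cap A|=4$. If $A$ is active and $j$ is compatible, then $A$ meets $P_j$, and (C2) gives
$$A\subseteq E_j,\qquad|A\setminus P_j|\le1.\tag{2}$$

*The learner is well defined.* Let $|\sigma|=6$ and let $j$ be compatible. If $A$ is active, then $|\sigma^-|\le1$ by (2), so $\sigma^+$ has four points in $A$ and at least one outside. If no cluster is active, then $\sigma^+$ has six points and lies in no thick cluster. At least three of those points are in $P_j$, so it lies in no thin cluster either. In both cases no cluster contains $\sigma^+$, and (C3) shows that $j$ is unique.

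On the sequence $P_j$, the row $j$ is always compatible with the state. So the learner makes at most six mistakes on $P_j$. It remains to check the hypothesis of Lemma 7.

*Adjacent sequences.* Suppose that two sequences differ in one place and cause the same number of mistakes, at most six. Let $\sigma$ be the evolving state of the run that errs at that place, and $\sigma'$ the state of the other run. We claim that after that place, as long as all predictions so far have used the default rule, one of the following holds:

- **(i)** $\sigma'\subsetneq\sigma$ and $|\sigma^+\setminus\sigma'^+|\le1$.
- **(ii)** The same cluster $A$ is active in both states, and $\sigma$ contains all of $\sigma'$ except possibly its four positive examples in $A$.

Initially (i) holds. Whenever the runs make the same prediction they err together, which preserves (i) and (ii). They can disagree only in case (i), at a point of a cluster $A$ that is active in $\sigma$ and has exactly three points in $\sigma'^+$. If the label is $0$, only $\sigma$ grows, by a negative example, and (i) persists. If the label is $1$, only $\sigma'$ grows, and (ii) holds. This proves the claim.

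In both cases $|\sigma'|\le|\sigma|$. Equality forces (ii), and (ii) is then symmetric in the two states. Moreover, a row compatible with $\sigma$ is compatible with $\sigma'$. This is clear in case (i). In case (ii) it follows from (2), because $\sigma'^+$ has at most two points outside $A$.

If neither run ever adopts a row, the final states have equal size and satisfy (ii), so the next predictions agree. Otherwise consider the first moment at which a run adopts a row $j$. By the previous paragraph, $|\sigma|=6$ and $j$ is compatible with both states. The first run makes no further mistake, so all later labels agree with $P_j$. Adding such examples to $\sigma'$ keeps $j$ compatible. The second run also ends with six mistakes, so it too ends by predicting according to $P_j$. ∎

### 6.2 Coloring the Flags

A *copy* of a configuration $G$ in a configuration $H$ is given by an increasing map on points and an injection on rows. These must send clusters to clusters of the same kind, and each labeled support into the corresponding labeled support. Flags are then sent to flags of the same type.

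**Lemma 15.** For every configuration $G$ and every $r$, there is a configuration $H$ such that every $r$-coloring of the flags of $H$ admits a copy of $G$ in which the color of a flag depends only on its type.

We apply Theorem 5 first inside one row and then to whole rows. This two-stage scheme follows the idea used by Nešetřil and Rödl (1987) for graphs without four-cycles.

*Proof.* A *shape* is a $0/1$-labeled set with thin and thick clusters satisfying (C1) and the counting conditions in (C2). Record labels and kinds by relations, and add a partial function $F_1$ sending two distinct points of a cluster to that cluster. A set is closed when it contains every cluster that it meets twice. It follows that shapes form a free amalgamation class.

Each row $j$ of $G$ determines an ordered shape $R_j$, namely its labeled support with the clusters inside it. Let $R$ be the disjoint union of the $R_j$, ordered by concatenation. Apply Theorem 5 once for each type. This gives an ordered shape $E$ such that every $r$-coloring of its clusters admits a closed ordered copy of $R$ on which color depends only on type. We may assume $|E|>k$.

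Next consider unordered configurations in which each row $j$ comes with an isomorphism $\varphi_j$ from $E$ onto its shape. Regard them as structures on their points, with relations for the kinds and an $|E|$-ary relation listing the tuples $\varphi_j$. Include $F_1$ and a second partial function $F_2$. Given three points of a support that are not all equal and do not lie in one cluster, $F_2$ returns that support. It is well defined by (C3).

Let $Z$ be closed. A cluster not contained in $Z$ meets $Z$ in at most one point. A support not contained in $Z$ meets $Z$ in a cluster or in at most one point. Indeed, if it has two points in $Z$, then closure under $F_2$ forces them to lie in a cluster that contains all its points in $Z$. This cluster lies in $Z$ by $F_1$, and in the support by (C2).

Consequently a free amalgam over $Z$ satisfies (C1)–(C3), puts no new cluster inside a support, and calls for no new function values. A substructure retains exactly the clusters and rows that it contains. So these structures form a free amalgamation class, and in it every support is closed.

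For each closed ordered copy $R'$ of $R$ in $E$, take a separate copy $G_{R'}$ of $G$. Enlarge each of its rows $j$ to a copy of $E$ by identifying $R_j$ with its image in $R'$, and using fresh points for the rest of $E$. The image of $R_j$ is closed in $E$, so each new cluster has at most one old point. Hence the disjoint union $G^+$ of the enlarged configurations belongs to our class. Insert the fresh points into the order so that every $\varphi_j$ is increasing.

A coloring of flags assigns to each row, through $\varphi_j$, an $r$-coloring of the clusters of $E$. There are finitely many such colorings. Theorem 5, with $A$ a single increasing row and $B=G^+$, gives $H$ in which some copy of $G^+$ has all its rows inducing the same coloring of $E$. Choose $R'$ on which that coloring depends only on type. Then $G_{R'}$ is the required copy. ∎

### 6.3 Cross-Ratios on a Surface

A *square* $Q=(c,d;a,b)$ consists of two patterns $c,d$ permitted for a specified kind of cluster, and positions $a\ne b$ in $[k]$, such that
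$$c_a=1,\qquad d_a=0,\qquad c_b=d_b .$$
An *occurrence* of $Q$ is a cluster of that kind together with rows $j,j'$ having patterns $c,d$ on it. Let $v$ and $o$ be the points in positions $a$ and $b$. Given positive numbers $m(j,x)$ for $x\in E_j$, the *cross-ratio* of the occurrence is
$$\frac{m(j,v)}{m(j,o)}\Big/\frac{m(j',v)}{m(j',o)} .$$

**Lemma 16.** For any squares $Q,Q'$ there is a configuration $G(Q,Q')$ with $t\ge1$ designated occurrences of $Q$ and $t$ designated occurrences of $Q'$, having the following property. For every $m$, the product of the cross-ratios of the former equals the product for the latter.

*Proof.* Tile the hyperbolic plane by regular right-angled hexagons, and color the tiles black and white in checkerboard fashion. The graph of the tiling is bipartite. Call its two vertex classes *row vertices* and *point vertices*. Direct each edge so that its black tile is on the left. The boundary of every tile is then a directed cycle.

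Join the center of each tile to its three row vertices by *spokes*. This cuts the tile into three quadrilaterals, each formed by a path $j\to v\to j'$ and the center $o$. A point vertex and a center lie on at most one common quadrilateral.

Every four-cycle of the resulting graph bounds a quadrilateral. To see this, note that it consists of two row vertices and two common neighbors. The neighbors cannot both be point vertices, since the Gauss–Bonnet formula excludes four-cycles in the tiling. They cannot both be centers, since two tiles share at most one row vertex. So the two row vertices lie on one tile, and their unique common point neighbor is the one between them on that tile.

The orientation-preserving symmetries of this colored picture form a finitely generated linear group, which is residually finite (Mal'cev, 1940). It acts on the locally finite graph with finitely many orbits and finite stabilizers. Hence it has a normal subgroup of finite index whose nontrivial elements move every vertex by graph distance more than eight. The quotient is a finite quadrangulated surface with the same local properties.

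The rows of $G(Q,Q')$ are the row vertices. For each black quadrilateral $(j,v,j',o)$, form a cluster of the kind of $Q$. It has $v$ in position $a$, $o$ in position $b$, and $k-2$ private points. Give $j$ and $j'$ the patterns $c$ and $d$ on it. Do the same for the white quadrilaterals using $Q'$. The support of a row is the union of its clusters.

The labels are consistent. An edge $j\to v$ carries $1$, an edge $v\to j'$ carries $0$, and all spokes of a tile carry the same label. To order the points, place the black centers all before or all after the point vertices, as $Q$ requires. Do likewise for the white centers, and then insert the private points.

Condition (C1) holds because the pair $(v,o)$ determines its quadrilateral. Suppose that a support contains two points of a cluster. Then it contains a private point, or it contains both $v$ and $o$. In either case the row is a vertex of that quadrilateral, which gives (C2). Two rows with two common points share a private point or lie on a four-cycle, so they belong to one quadrilateral. A common point outside its cluster would give them three common neighbors in the graph. They would then lie on a four-cycle with two centers or two point vertices, which is impossible. This gives (C3).

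In the product of cross-ratios over the black quadrilaterals, each spoke appears once in the numerator and once in the denominator. Each edge of the tiling borders exactly one black quadrilateral. The product is therefore
$$\prod_{j\to v}m(j,v)\Big/\prod_{v\to j'}m(j',v).$$
The same computation applies to the white quadrilaterals. For each color, the number of quadrilaterals is half the number of edges of the tiling. ∎

### 6.4 Proof of Main Theorem

We may assume $D\ge2$. Put $k=D+1$. By Proposition 14, it suffices to find a configuration with $\mathrm{cvx}(\{P_j\})>D$, padding with isolated points if necessary. Suppose that there is none. Let $G$ be the disjoint union of the $G(Q,Q')$ over all pairs of squares.

Write $\mathbf 0$ and $\mathbf 1$ for the constant patterns. Let $u^e$ be the pattern with a single $1$ at position $e$, and $z^e$ the pattern with a single $0$ at position $e$. For all $a\ne b$ we have the squares
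$$(u^a,\mathbf 0;a,b)\ \text{(thin)},\qquad(z^b,\mathbf 0;a,b)\ \text{(thick)},\qquad(\mathbf 1,z^a;a,b)\ \text{(thick)}.\tag{3}$$
In particular, every type of flag occurs in $G$.

**Passing to a uniform limit.** For an integer $N\ge1$, partition $\mathbb R$ into $(-\infty,-N)$, $[N,\infty)$ and $2N^2$ intervals of length $1/N$. Take $H$ from Lemma 15 with $r=2^k(2N^2+2)^{k^2}$. By assumption, a convex arrangement of VC dimension less than $k$ realizes each $P_j$ of $H$ at some point $x_j$.

For each cluster $A=\{v_1<\dots<v_k\}$, Lemma 6 gives a nonzero vector $\lambda^A$ with $\sum_a\lambda^A_af_{v_a}\ge0$. Perturb $\lambda^A$ slightly so that none of its entries vanishes. For every flag $(j,A)$, the nonzero numbers $w_a=\lambda_a^Af_{v_a}(x_j)$ then satisfy
$$\sum_aw_a\ge-\frac1N\sum_a|w_a| .$$
Color the flag by the signs of $\lambda^A$ and by the intervals containing the numbers $\log|w_a/w_b|$. Choose a copy of $G$ in which color depends only on type.

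For each $N$ we have now attached a vector $w$ to every flag of the fixed finite configuration $G$. Pass to a subsequence on which all signs are constant and all ratios $|w_a/w_b|$ converge in $[0,\infty]$. Flags of the same type have the same limits. For a given kind and pattern $c$, write
$$g_c(a,b)=\lim\Big|\frac{w_a}{w_b}\Big|,\qquad\nu_c(a)=\lim\frac{|w_a|}{\sum_b|w_b|}=\frac1{\sum_bg_c(b,a)} .$$
Thus $\nu_c$ is a probability vector.

The sign vector $\eta$ of $\lambda^A$ depends only on the type of the flag, and it is shared by the two flags of an occurrence. The squares (3) connect all patterns of one kind, so $\eta$ depends only on the kind. Every permitted pattern $c$ satisfies
$$\sum_a\eta_a(2c_a-1)\,\nu_c(a)\ge0.\tag{4}$$

**All squares have one ratio.** Call a square $(c,d;a,b)$ *determinate* unless $g_c(a,b)$ and $g_d(a,b)$ are both $0$ or both $\infty$. Its *ratio* is then $g_c(a,b)/g_d(a,b)\in[0,\infty]$.

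Take $m(j,v)=|f_v(x_j)|$. The entries of $\lambda^A$ cancel, so the cross-ratio of every occurrence in $G$ of a determinate square converges to its ratio. The two products in Lemma 16 have the same fixed number of factors. Hence all determinate squares, of either kind, have the same ratio $\chi$.

**Thin clusters give $\chi<\infty$.** Inequality (4) for $\mathbf 0$ provides a position $e$ with $\eta_e=-1$ and $\nu_{\mathbf 0}(e)>0$. In particular, $g_{\mathbf 0}(e,b)>0$ for all $b$. In (4) for $u^e$, the coefficient at $e$ is $-1$. So $\nu_{u^e}(b)>0$ for some $b\ne e$, and $g_{u^e}(e,b)<\infty$. The square $(u^e,\mathbf 0;e,b)$ is therefore determinate and has finite ratio.

**Thick clusters give $\chi>0$.** From now on all quantities refer to the thick kind. Inequality (4) for $\mathbf 1$ provides a position $e$ with $\eta_e=1$ and $\nu_{\mathbf 1}(e)>0$, so that $g_{\mathbf 1}(e,b)>0$ for all $b$. In (4) for $z^e$, the coefficient at $e$ is $-1$. So $g_{z^e}(e,b)<\infty$ for some $b\ne e$. The square $(\mathbf 1,z^e;e,b)$ is therefore determinate and has positive ratio.

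**A finite positive ratio is impossible.** Since $0<\chi<\infty$, the equation $g_c(a,b)=\chi\,g_d(a,b)$ holds for every square, determinate or not. Apply it to $(z^b,\mathbf 0;a,b)$ and to $(\mathbf 1,z^b;b,a)$, taking reciprocals in the second case. For all $a\ne b$ this gives
$$\chi\,g_{\mathbf 0}(a,b)=g_{z^b}(a,b)=\chi\,g_{\mathbf 1}(a,b).\tag{5}$$
Thus $\nu_{\mathbf 0}=\nu_{\mathbf 1}$. Call this vector $\nu$. Inequality (4) for the two constant patterns gives $\sum_a\eta_a\nu(a)=0$.

Take $e$ as in the previous step, so that $\eta_e=1$ and $\nu(e)>0$. By (5), $g_{z^e}(a,e)=\chi\,\nu(a)/\nu(e)$ is finite for all $a\ne e$. Hence $\nu_{z^e}(e)>0$. Dividing (4) for $z^e$ by this number yields
$$0\le-1+\frac{\chi}{\nu(e)}\sum_{a\ne e}\eta_a\nu(a)=-1-\chi .$$
This contradiction proves Theorem 11. ∎

**Corollary 17.** There is a class of VC dimension six on a countable domain, maximum on every finite subset, such that for every choice of scores the signs of their finite convex combinations have infinite VC dimension.

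*Proof.* Concatenate the configurations obtained for $D=2,3,\dots$. The proof of Proposition 14 does not require the clusters to have equal sizes. Take the infinite sequences on which its learner makes at most six mistakes. By Lemma 7 this class is maximum on each initial segment, and hence on each finite set. It contains every $P_j$, so the argument of Corollary 12 applies for every $D$. ∎

## 7. Conclusions and Open Problems

In the chain $\mathrm{VC}\le\mathrm{cvx}\le\mathrm{hyp}\le\mathrm{euc}$, no term is bounded by a function of its predecessor. This follows from Theorems 11, 9 and 8, respectively. Hyperbolic space therefore does enlarge the range of classes that can be compressed by sweeping, and general convex domains enlarge it again. Yet some classes that compress to six unlabeled points lie in no straight arrangement of bounded VC dimension.

We do not know that the constant in Theorem 11 is optimal.

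**Question 18.** Is $\mathrm{cvx}$ unbounded on $2$-maximum classes? Is it unbounded on pseudoline arrangements?

Our use of Ramsey theory and limits gives no useful rate of growth.

**Question 19.** For fixed $d$, how large can $\mathrm{cvx}(C)$ be for a $d$-maximum class on $n$ points?

The arrangements of Theorem 8 have $n$ hyperplanes and $\mathrm{euc}(C)=\Omega(\log n/\log\log n)$. They are not simple, since some pairs of hyperplanes are disjoint.

**Question 20.** If $\mathrm{hyp}(C)$ is bounded, is $\mathrm{euc}(C)$ at most polylogarithmic in $n$? Is $\mathrm{euc}(C)$ bounded in terms of $d$ for simple hyperbolic $d$-arrangements?

## References

- N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016. arXiv:1503.07648.
- N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A* 111, 2005.
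- H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Combinatorics of lopsided sets. *European J. Combin.* 27, 2006.
- H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Geometry of ample/lopsided sets. arXiv:2603.27835, 2026.
- Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang and M. K. Warmuth. Near-quadratic sample compression for all VC classes. arXiv:2611.25011, 2026.
- J. Chalopin, V. Chepoi, S. Moran and M. K. Warmuth. Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *J. Comput. System Sci.* 127, 2022.
- Z. Chase, B. Chornomaz, S. Hanneke, S. Moran and A. Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. arXiv:2405.17120, 2024.
- D. M. Evans, J. Hubička and J. Nešetřil. Ramsey properties and extending partial automorphisms for classes of finite structures. *Fund. Math.* 253, 2021. arXiv:1705.02379.
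- S. Floyd and M. K. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning* 21, 1995.
- H. Hatami, P. Hatami, W. Pires, R. Tao and R. Zhao. Lower bound methods for sign-rank and their limitations. *APPROX/RANDOM*, 2022.
- K. Knauer and T. Marc. Corners and simpliciality in oriented matroids and partial cubes. *European J. Combin.* 112, 2023.
- D. Kuzmin and M. K. Warmuth. Unlabeled compression schemes for maximum classes. *J. Mach. Learn. Res.* 8, 2007.
- J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific J. Math.* 104, 1983.
- A. I. Mal'cev. On isomorphic matrix representations of infinite groups. *Mat. Sbornik* 8, 1940.
- J. Nešetřil and V. Rödl. Strong Ramsey theorems for Steiner systems. *Trans. Amer. Math. Soc.* 303, 1987.
- B. I. P. Rubinstein and J. H. Rubinstein. A geometric approach to sample compression. *J. Mach. Learn. Res.* 13, 2012. arXiv:0911.3633.
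- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
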